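\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand\eps{\epsilon}
\newcommand\Ot{\widetilde O}
\newcommand\one{{\bf 1}}
\newcommand\cA{{\mathcal A}}
\newcommand\cV{{\mathcal V}}
\title{Componentwise Stable Solution of Scalar Finite Element Systems in Near-Linear Time on Well-Shaped Meshes with Arbitrary Conductivity Jumps Between Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite element systems for scalar diffusion problems in which the conductivity may jump by arbitrary factors between elements. Boman, Hendrickson and Vavasis solved such systems in nearly linear time, in exact arithmetic and in the energy norm. They left open whether the loss of digits at high contrast can be avoided. We give a randomized algorithm that is stable in the componentwise sense. It returns every nodal value, and the discrete gradient and flux of every element, each with relative error $\eps$, for a problem whose element matrices, loads and boundary values are each within relative distance $\eps$ of the given ones. Suppose that the $m$ elements are well shaped and of fixed degree, that the conductivity varies by a bounded factor inside each, and that the system is given element by element. Then the cost is $m\log^{O(1)}(m/\eps)$ bit operations and operations on floating-point exponents. Neither this count nor the precision depends on the contrast, the mesh grading, the domain or the range of the data. No sign condition is imposed on the matrix entries or on the data.
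\end{abstract}

\section{Introduction}
\label{sec:intro}
Boman, Hendrickson and Vavasis \cite{BHV} proved that the stiffness matrix $K$ of the equation $\nabla\cdot(\theta\nabla u)=-f$ is spectrally close to a weighted graph Laplacian. Their bound does not involve the contrast $R_\theta=\max\theta/\min\theta$. Combined with a fast Laplacian solver, it gives a nearly linear time method, provided that arithmetic is exact and the error is measured in the energy norm. One of their open questions concerns roundoff when $R_\theta$ is large. A stable direct method was known for a special case \cite{Vav96}, but no comparable guarantee was available for the fast method.

Digits are lost in several ways. Take three elements in a row, with conductances $1,R,1$ and boundary values $0$ and $1$. For large $R$ the assembled matrix rounds to a singular one, although the solution is insensitive to the conductances. Even the correctly rounded nodal values, both equal to $1/2$, give flux $0$ in the middle element instead of about $1/2$. Furthermore, the energy norm says little about an element that holds a tiny share of the energy. Such elements occur even for $\theta\equiv1$, because gradients can decay exponentially along a narrow channel. Resolving all of them by raising the precision can take a number of digits proportional to $\log R_\theta$ or to the number $m$ of elements.

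We show that these losses can be avoided at nearly linear cost. Our main result, Theorem~\ref{thm:main}, is mixed forward--backward stability \cite{Higham}, with relative errors measured separately for every input and every output. The backward error respects the structure of the problem. For linear elements it changes the conductivity of each element to a tensor within a factor $1\pm\eps$ of it, and changes each load and boundary value by a factor $1\pm\eps$. The algorithm is randomized, needs the element matrices rather than just $K$, and has cost polynomial in the element quality bound of \cite{BHV}. To our knowledge the result is new even for the currents in a graph of unit resistors.

The algorithm determines the elements in decreasing order of energy and never revises an element once it has been fixed. There can be on the order of $m$ stages, so each stage must work only on elements that will be fixed soon. Most of the paper is about predicting these elements. Section~\ref{sec:perturb} shows that a small random perturbation of the data yields inequalities that take the place of a maximum principle. Section~\ref{sec:clusters} uses them to group the elements into clusters of comparable energy. At high contrast, a cluster can also be driven by remote elements of very different conductivity. Section~\ref{sec:wake} shows that this is detected by two conditions on cycles and cuts, and Section~\ref{sec:maintain} monitors these conditions efficiently. Section~\ref{sec:sweep} assembles the algorithm.

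Error bounds independent of the contrast originate with Vavasis \cite{Vav94,Vav96}, whose methods use elimination. We take from him the use of a maximum-weight basis. Iterative methods with related aims were given for layered least squares in \cite{BV} and for electrical networks in \cite{HV}, without nearly linear time bounds. Recent work on the backward error of iterative solvers \cite{DNR} concerns the normwise notion, which the example above shows to be insufficient here. Diffusion problems with large jumps and positive off-diagonal entries remain on the list of target problems in \cite{Simons}.

The closest algorithms are those of Ghadiri, Nguyen and Yang \cite{GNY} and of Farfan, Ghadiri and Yang \cite{FGY}. They compute every entry of the solution to relative accuracy when $K$ is a diagonally dominant symmetric M-matrix and the right-hand side is nonnegative. The cost in \cite{FGY} is $m^{1+o(1)}$ times a polynomial in the length of the integer entries, so it grows with $\log R_\theta$. The ideas of lowering a threshold and of predicting with a cover come from these two papers. Their analysis rests on positivity, which fails for general stiffness matrices and for signed data. It fails for gradients and fluxes even when $K$ is an M-matrix.

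We also borrow adjoint networks \cite{DR}, decomposition by random shifts \cite{MPX}, and the observation that random perturbation controls componentwise condition numbers \cite{CC}. The two algorithms that we use without proof are a Laplacian solver and a dynamic connectivity structure.

\section{Networks}
\label{sec:networks}
For a vector or matrix, $\|\cdot\|$ is the 2-norm and $|\cdot|$ is the largest absolute value of an entry.

Consider a connected directed multigraph with $M\ge2$ arcs and a distinguished node, the {\em ground}. A {\em potential} $x$ is a vector on the nodes that vanishes at the ground. Its {\em tension} assigns to each arc the value at the head minus the value at the tail. A {\em circulation} is a vector on the arcs with zero net inflow at every node. Tensions and circulations are orthogonal complements.

Applying this fact to a minor gives the following {\em duality rule}. Let $Q\subseteq E$ be sets of arcs. The restrictions to $Q$ of circulations supported on $E$ form the orthogonal complement of the restrictions to $Q$ of tensions vanishing on $E\setminus Q$. The same holds with the words tension and circulation exchanged.

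\begin{lemma}
\label{lem:lift}
Let $U$ be a tension (respectively, a circulation).

{\rm(a)} $U$ is a positive combination of tensions (circulations) with entries in $\{0,\pm1\}$, whose nonzero entries have the same signs as the corresponding entries of $U$.

{\rm(b)} For every set $E$ of arcs there is a tension (circulation) $U'$ that equals $U$ on $E$, vanishes wherever $U$ does, and satisfies $|U'|\le M|U_E|$.
\end{lemma}
\begin{proof}
For (a), decompose the potential into level sets, or the circulation into cycles. For (b), keep the terms that are nonzero somewhere on $E$. There is no cancellation, so their coefficients sum to at most $\sum_{e\in E}|U_e|$.
\end{proof}

A {\em network} is such a graph with arcs of three kinds.
\begin{itemize}
\item {\em Element arcs} are partitioned into {\em elements} $t=1,\ldots,m$ of at most $b$ arcs. Each element has a symmetric positive definite matrix $C_t$ indexed by its arcs.
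\item {\em Voltage sources} have a prescribed value $V_e$. They contain no cycle.
\item {\em Current sources} have a prescribed value $J_e$. Deleting all of them leaves the graph connected.
\end{itemize}
A {\em solution} consists of a potential $x$, its tension $V$, and a circulation $J$, which take the prescribed values and satisfy $J_t=C_tV_t$ for every $t$. We identify a set of elements with the set of their arcs.

Suppose that $C_t=\gamma_t^2H_t$ with $\gamma_t>0$ and $I\preceq H_t\preceq\kappa I$. Let $H$ be the block diagonal matrix of the $H_t$. The {\em weight} $\gamma_e$ of an arc is $\gamma_t$ for $e\in t$, is $\infty$ for a voltage source, and is $0$ for a current source. The {\em scaled forms} of a tension $V$ and a circulation $J$ are the vectors $v_e=\gamma_eV_e$ and $j_e=J_e/\gamma_e$ on the element arcs. The element equations then read $j=Hv$.

Let $\cV$ be the space of scaled forms of tensions that vanish on the voltage sources. By the duality rule, $\cV^\perp$ consists of the scaled forms of circulations that vanish on the current sources. If the columns of $N$ are a basis of $\cV$, put
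\[ P=N(N^THN)^{-1}N^T .\]
Then $0\preceq P\preceq I$, $P$ annihilates $\cV^\perp$, and $PH$ is the $H$-orthogonal projector onto $\cV$. In particular $\|PH\|$ and $\|I-PH\|$ are at most $\sqrt\kappa$. The solution exists and is unique. It satisfies
\begin{equation}
v=v'+P(j'-Hv')
\label{eq:correct}
\end{equation}
whenever $v',j'$ are the scaled forms of a tension and a circulation that take the prescribed source values.

For a vector $w$ on the element arcs, the {\em adjoint fields} are defined as follows. The tension $V^w$ vanishes on the voltage sources and has scaled form $Pw$. The circulation $J^w$ vanishes on the current sources and has scaled form $HPw-w$. We write $V^a,J^a$ when $w$ is the unit vector $\one_a$. Since $H_t$ is symmetric, every set $S$ of elements satisfies
\begin{equation}
\sum_{e\in S}(V^w_eJ_e-J^w_eV_e)=w_S^Tv_S .
\label{eq:local}
\end{equation}
Taking all elements and using $(V^w)^TJ=(J^w)^TV=0$ gives
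\begin{equation}
v_a=\sum_{\text{voltage sources}}J^a_eV_e-\sum_{\text{current sources}}V^a_eJ_e .
\label{eq:sources}
\end{equation}

Finally, we need coordinates in which Kirchhoff's laws survive rounding. Let $T$ be a maximum-weight spanning tree. It contains every voltage source and no current source. Given a vector $y$ on the element arcs, assign the voltage $y_e/\gamma_e$ to each element arc in $T$ and the current $\gamma_ey_e$ to each element arc outside $T$. Together with the source values, these determine a tension and a circulation. Call their scaled forms $v(y)$ and $j(y)$, and define the {\em defect}
\[ d(y)=j(y)-Hv(y). \]
All three maps are affine. Let $\cA$ be the linear part of $d$.

\begin{lemma}
\label{lem:tree}
The linear parts of $v(y)$ and $j(y)$ have norm at most $M$, so $\|\cA\|\le2\kappa M$. For every set $S$ of elements, $\cA_{SS}$ is invertible and $\|\cA_{SS}^{-1}\|\le\sqrt\kappa$.
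\end{lemma}
\begin{proof}
Each nonzero entry of the two linear parts is $1$ or $\pm\gamma_e/\gamma_a$, where $a\in T$ lies on the fundamental cycle of $e\notin T$. Maximality of $T$ gives $\gamma_e\le\gamma_a$, which proves the first claim.

Now set the sources to zero and let $y$ be supported on $S$. Outside $S$, each arc has zero voltage or zero current. Hence $v'=v(y)_S$ and $j'=j(y)_S$ are orthogonal, and
\[ \|d(y)_S\|^2\ge d(y)_S^TH_{SS}^{-1}d(y)_S=j'^TH_{SS}^{-1}j'+v'^TH_{SS}v'\ge\|y\|^2/\kappa . \]
\end{proof}

\section{Finite element analysis}
\label{sec:fem}
We use the isoparametric discretization of \cite{BHV}, with $l$ nodes per element. Each element contributes $b=l-1$ arcs, joining its first node to the others. Let $A$ be the incidence matrix of these arcs, with the columns of Dirichlet nodes removed.

\begin{assumption}
\label{as:fem}
The conductivity is positive. The element maps are injective with positive Jacobian determinant. The quadrature rule has positive weights and is exact in degree $2p-2$, where $p$ is the degree of the elements.
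\end{assumption}

Under this assumption, \cite[Theorem~5.1 and \S\S6--7]{BHV} shows that $K=A^TCA$ with $C$ block diagonal, and that each block is positive definite with
\begin{equation}
{\rm cond}(C_t)\le c_0\,\hat\theta\,\kappa_1^2\kappa_2 .
\label{eq:bhv}
\end{equation}
Here $c_0$ depends on the degree and the quadrature rule, and $\kappa_1$ measures the distortion of the element maps. The numbers $\hat\theta$ and $\kappa_2$ are the largest factors by which $\theta$ and the Jacobian determinant vary within one element. The norms $\|C_t\|$ are unrestricted.

\begin{assumption}
\label{as:dir}
Each connected component of the mesh has a Dirichlet node.
\end{assumption}

To obtain a network, add a ground node. Join each free node $i$ to the ground by a current source whose value is the load at $i$, that is, the contribution of $f$ and of the Neumann data. Join the ground to each Dirichlet node by a voltage source with the boundary value. Conservation of current at the free nodes is then the finite element system, and $M=O(lm)$.

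The potential $x$ is the vector of nodal values. The vector $V_t$ of nodal differences determines the gradient on element $t$, and $J_t=C_tV_t$ is its discrete flux. Dirichlet nodes with a common value may instead be joined to one another by sources of value zero, with only one of them joined to the ground. Their values then remain equal under the perturbations below.

\section{The main theorem}
\label{sec:main}
A floating-point number is an integer significand times a power of two, with no restriction on the exponent. By {\em cost} we mean the number of bit operations, except that an arithmetic operation or comparison on exponents counts as one.

\begin{assumption}
\label{as:input}
The input consists of the graph, the entries of the matrices $C_t$ and the source values as floating-point numbers, and an upper bound $\kappa$ on the condition numbers of the $C_t$.
\end{assumption}

\begin{theorem}
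\label{thm:main}
Let a network be given as in Assumption~$\ref{as:input}$, and let $0<\eps<1/2$. A randomized algorithm of cost $M\,(b\kappa\log(M/\eps))^{O(1)}$ returns floating-point vectors $\hat x$, $\hat V_t$, $\hat J_t$ for which the following holds with probability at least $1-\eps$. There is a network on the same graph, with symmetric element matrices
\[ (1-\eps)C_t\preceq\tilde C_t\preceq(1+\eps)C_t \]
and with each source value multiplied by a number in $[1-\eps,1+\eps]$, whose exact solution satisfies
\[ |\hat x_i-\tilde x_i|\le\eps|\tilde x_i|,\qquad
\|\hat V_t-\tilde V_t\|\le\eps\|\tilde V_t\|,\qquad
\|\hat J_t-\tilde J_t\|\le\eps\|\tilde J_t\| \]
for every node $i$ and every element $t$.
\end{theorem}

For a finite element system that satisfies Assumptions~\ref{as:fem}--\ref{as:input}, with $l$ and the right-hand side of (\ref{eq:bhv}) bounded, the cost is $m\log^{O(1)}(m/\eps)$. It does not depend on
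\begin{itemize}
\item the size or the arrangement of the jumps of $\theta$ between elements,
\item the grading of the mesh or the shape of the domain,
\item the signs and magnitudes of the loads and boundary values,
\item the range of magnitudes in the solution.
\end{itemize}
All significands have $(b\kappa\log(M/\eps))^{O(1)}$ bits. If the input exponents have $E_0$ bits, the exponents that arise have $E_0+O(\log(M\kappa/\eps))$ bits. For linear elements, $C_t$ is congruent to the mean conductivity times the identity, which gives the interpretation of $\tilde C_t$ stated in the introduction.

We now fix notation for the proof. After increasing $\kappa$ by a factor $O(b)$, we can use the trace of $C_t$ to choose a power of two $\gamma_t$ with $2I\preceq C_t/\gamma_t^2\preceq(\kappa/2)I$. Put
\[ Z=\mbox{the least power of two that is at least }100b^2M\kappa/\eps,\qquad
\Gamma=Z^7,\qquad\delta=Z^{-20}. \]
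Logarithms are to base two, and $\Ot$ hides factors polynomial in $b$, $\kappa$ and $\log Z$.

\section{Normwise solution at arbitrary contrast}
\label{sec:normwise}
We use the following result; see \cite{ST}, and \cite{Peng,KOSZ} for analyses in finite precision. Let $L$ be the Laplacian of a graph with $k$ edges and integer weights in $[1,2^q]$, where $q\ge\log(2k)$. Let $h$ be an integer vector in the range of $L$ with $|h|\le2^q$. Then $L^+h$ can be computed with error at most $2^{-q}$ in the $L$-seminorm, and with failure probability at most $2^{-q}$, in $kq^{O(1)}$ bit operations.

In this section the weights of element arcs are powers of two, $I\preceq H\preceq\kappa I$, and the entries of $H$ have $O(\log Z)$ bits. Let $\Pi$ be the orthogonal projector onto $\cV$, and let $D=I-H/\kappa$. Since $\|D\|\le1-1/\kappa$,
\begin{equation}
P=\kappa^{-1}\sum_{i\ge0}(\Pi D)^i\,\Pi .
\label{eq:series}
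\end{equation}
This is the preconditioning of \cite{BHV} in scaled form. In the resistor network with conductances $\gamma_e^2$, the number $\Pi_{ea}\gamma_e/\gamma_a$ is the current in $e$ when a unit current is sent between the ends of $a$. It is therefore at most $1$ in absolute value, and by symmetry
\begin{equation}
|\Pi_{ea}|\le\min(\gamma_e/\gamma_a,\gamma_a/\gamma_e).
\label{eq:pi}
\end{equation}
The next proof uses the familiar device of contracting heavy arcs and deleting light ones; compare \cite{CKP}.

\begin{lemma}
\label{lem:solve}
Consider a network with $k\le M$ arcs, and let $q\ge\log Z$ and $|w|\le2^q$. Then $Pw$ can be computed with $2$-norm error and failure probability at most $2^{-q}$, at cost $k(b\kappa q)^{O(1)}$.
\end{lemma}
\begin{proof}
The iteration $z\leftarrow\Pi(Dz+w/\kappa)$ reaches the required accuracy in $O(\kappa q)$ steps and amplifies the error per step by at most $\kappa$. So it suffices to apply $\Pi$ with accuracy $2^{-O(q)}$.

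Let $W=2^{O(q)}$ be a sufficiently large power of two, and put an element arc $e$ in class $\lfloor\log_W\gamma_e\rfloor$. For each nonempty class $i$, keep the classes $i-1,i,i+1$, contract all arcs of larger weight, and delete all arcs of smaller weight. Let $\Pi^{(i)}$ be the projector of this minor, padded with zeros. The minors have at most $3k$ arcs in total and are built in one union--find pass. In each, the conductances are within a factor $W^6$ of one another, so the cited solver applies $\Pi^{(i)}$ at the stated cost.

For $a$ in class $i$, let $g=\Pi^{(i)}\one_a$. By (\ref{eq:pi}), $g$ is the scaled form of a tension of the minor bounded by $1/\gamma_a$, and $\one_a-g$ is the scaled form of a circulation bounded by $\gamma_a$. By Lemma~\ref{lem:lift}(b), the first extends to a tension that vanishes on the contracted arcs and is bounded by $M/\gamma_a$. The second extends to a circulation that vanishes on the deleted arcs and is bounded by $M\gamma_a$. All new scaled entries are at most $M/W$. Thus $g$ is within $M^2/W$ of $\cV$, and $\one_a-g$ is within $M^2/W$ of $\cV^\perp$. It follows that $\|\Pi\one_a-g\|\le2M^2/W$. We may therefore apply $\Pi^{(i)}$ to the part of a vector in class $i$ and add the results.
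\end{proof}

\begin{lemma}
\label{lem:decay}
There is an explicit power of two $\Omega\ge1/\delta$, with $\log\Omega=O(\kappa\log^2Z)$, such that $|P_{ea}|\le\delta$ whenever $\gamma_e/\gamma_a\notin[\Omega^{-1},\Omega]$.
\end{lemma}
\begin{proof}
Keep the first $h=\lceil\kappa\ln(2/\delta)\rceil$ terms of (\ref{eq:series}). The remainder has norm at most $\delta/2$. Let $\omega$ be the least power of two that is at least $4h^2M/\delta$. Set to zero the entries of $\Pi$ between arcs whose weights differ by a factor greater than $\omega$. By (\ref{eq:pi}) this changes $\Pi$ by at most $M/\omega$ in norm. It changes the truncated sum by at most $h((1+M/\omega)^h-1)\le\delta/2$. Since $D$ couples only arcs of equal weight, the new sum has no entries between arcs whose weights differ by a factor greater than $\Omega=\omega^h$.
\end{proof}

\section{The random perturbation}
\label{sec:perturb}
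Round the entries of $C_t/\gamma_t^2$ to multiples of $1/Z$, and round the source values to relative accuracy $1/Z$. For each element, and each vector $g=\one_a+\one_{a'}$ with $a,a'$ in that element (possibly equal), add $\xi_g\,gg^T$ to the rounded matrix. Call the result $H_t$. Multiply the value of each source $e$ by $1+\xi_e$. The parameters $\xi$ are independent and uniform on the $Z^5$ multiples of $Z^{-6}$ in $[0,1/Z)$.

Each scaled element matrix has moved by at most $5b^2/Z$ in norm. Hence $I\preceq H\preceq\kappa I$, and the perturbation is of the kind allowed in Theorem~\ref{thm:main}. {\em From now until the end of Section~$\ref{sec:sweep}$, all notation refers to the perturbed network.}

Summing voltages along the tree path from the ground to node $i$ gives $x_i=x_i^0+\ell_i^Tv$, where $x_i^0$ collects the voltage sources and $\ell_i$ is a fixed vector. For an arc $e$ of element $t$ put $\bar J_e=\gamma_t|v_t|$ and $\bar V_e=|v_t|/\gamma_t$. For a current source put $\bar J_e=|J_e|$, and for a voltage source put $\bar V_e=|V_e|$.

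\begin{lemma}
\label{lem:smooth}
With probability at least $1-1/Z$, all elements $r,s,t$ and nodes $i$ satisfy
\begin{equation}
|P_{st}|\,|v_t|\le\Gamma|v_s|,\qquad
|P_{st}|\,|P_{tr}|\le\Gamma|P_{sr}|,\qquad
|(P\ell_i)_t|\,|v_t|\le\Gamma|x_i| ,
\label{eq:harnack}
\end{equation}
and for every arc $a\in s$,
\begin{equation}
|V^a_e|\,\bar J_e\le\Gamma|v_s|\quad(\gamma_e<\infty),\qquad
|J^a_e|\,\bar V_e\le\Gamma|v_s|\quad(\gamma_e>0).
\label{eq:adjoint}
\end{equation}
\end{lemma}
\begin{proof}
Let $\Phi$ be an entry of $v$, $P$ or $x$, regarded as a function of one parameter $\xi$. For a source parameter it is affine. For $\xi=\xi_g$, the Sherman--Morrison formula gives
\[ \Phi(\xi)=\Phi(0)-\frac{\alpha\xi}{1+\beta\xi},\qquad 0\le\beta=g^TP(0)g\le4 . \]
In both cases $\Phi$ is monotone, and $|\alpha|/2\le|\Phi'|\le|\alpha|$ on $[0,1/Z]$ for some $\alpha$. The inequality $|\Phi'|>Z^6|\Phi|$ forces $|\Phi|<|\alpha|Z^{-6}$, which holds for at most five of the $Z^5$ values of $\xi$. There are at most $Z^3$ pairs $(\Phi,\xi)$. So with probability at least $1-1/Z$, all of them satisfy $|\partial\Phi/\partial\xi|\le Z^6|\Phi|$.

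The derivatives of $v$, $P$ and $x_i$ with respect to $\xi_g$ are $-Pgg^Tv$, $-Pgg^TP$ and $-\ell_i^TPgg^Tv$. For any two vectors $z,z'$ on an element, one of its vectors $g$ satisfies $|g^Tz|\,|g^Tz'|\ge|z|\,|z'|/2$. To see this, normalize so that $|z|=|z_a|=1$ and $|z'|=|z'_{a'}|=1$. Take $g=2\one_a$ if $|z'_a|\ge1/4$, take $g=2\one_{a'}$ if $|z_{a'}|\ge1/4$, and otherwise take $g=\one_a+\one_{a'}$. This proves (\ref{eq:harnack}) with $2Z^6$ in place of $\Gamma$.

For $e\in t$, the two left-hand sides in (\ref{eq:adjoint}) are at most $\kappa\sqrt b\,|P_{st}|\,|v_t|+|v_s|\le\Gamma|v_s|$. For a source $e$, (\ref{eq:sources}) shows that the left-hand side equals $(1+\xi_e)|\partial v_a/\partial\xi_e|\le2Z^6|v_a|$.
\end{proof}

We assume henceforth that (\ref{eq:harnack}) and (\ref{eq:adjoint}) hold.

\section{The clusters}
\label{sec:clusters}
The {\em neighborhood} of an element $s$ consists of $s$ and all $t$ with $|P_{st}|\ge\Omega^{-9}$. It need not be small or close to $s$ in the mesh.

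\begin{lemma}
\label{lem:cover}
At cost $\Ot(M)$, and with failure probability at most $2/Z$, we can compute a family of sets of elements with these properties.
\begin{itemize}
\item Each element lies in at most $3b^2\log Z$ sets.
\item Each neighborhood is contained in some set.
\item Any $s,t$ in a common set satisfy $|v_s|\le\Theta|v_t|$, where $\log\Theta=O(\kappa\log^3Z)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $G=P+I$, so that $1\le|G_{ss}|\le2$. The first two inequalities in (\ref{eq:harnack}) remain true with $G$ in place of $P$. Put $W=Z(\Gamma\Omega^9)^2$ and repeat the following $3\log Z$ times.

For each element $r$, draw an integer $\rho_r\ge0$ with $\Pr(\rho_r\ge i)=2^{-i}$, and independent random signs $\sigma_{rh}$ for $h=1,\ldots,6\log Z$. Give up if some $\rho_r$ exceeds $4\log Z$, or if two elements have equal or opposite sign vectors. For $i\le b$, let $w^{ih}$ have the entry $\sigma_{rh}W^{\rho_r}$ on the $i$th arc of each element $r$ that has one, and zeros elsewhere. By Lemma~\ref{lem:solve}, compute $z^{ih}$ within $1/16$ of $Gw^{ih}$. Put $s$ in the set belonging to $r$ if, for some arc $a\in s$, some $i$ and one choice of sign,
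\begin{equation}
\pm\,\sigma_{rh}z^{ih}_a\ge1/4\quad\mbox{for all }h .
\label{eq:signtest}
\end{equation}
Each pair $(a,i)$ selects at most one $r$, which is found by table lookup. This gives the first property and the cost.

Call $W^{\rho_r}|G_{sr}|$ the {\em score} of $r$ at $s$. The top score at $s$ is at least $1$. Condition on all shifts except $\rho_r$. Because the geometric distribution is memoryless, the probability that the score of $r$ is at least $W$ times every other score is at least half the probability that it is a top score. Summing over $r$, some $r$ wins by a factor $W$ with probability at least $1/2$.

For $t$ in the neighborhood of $s$, the scores of any element at $s$ and at $t$ differ by a factor at most $\Gamma\Omega^9$. Such a winner $r$ therefore wins at $t$ by a factor $Z\ge2m$. Choosing $(a,i)$ to pick out the largest entry of $G_{tr}$ shows that $t$ passes (\ref{eq:signtest}). So the second property fails with probability at most $mZ^{-3}$.

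Suppose next that the score of $r$ at $s$ is at most $1/8$. Then (\ref{eq:signtest}) requires, for every $h$, that the contribution of the other elements to $(Gw^{ih})_a$ have the sign $\pm\sigma_{rh}$. That contribution is independent of the signs of $r$, so this has probability at most $Z^{-6}$. Outside these events, each $s$ in the set of $r$ has $|G_{sr}|\ge W^{-4\log Z}/8$. Two applications of (\ref{eq:harnack}) give the third property with $\Theta=(8\Gamma W^{4\log Z})^2$. A union bound over all the exceptional events finishes the proof.
\end{proof}

For each set in the family, and each integer $i$ such that the set contains an element of weight in $[\Omega^i,\Omega^{i+1})$, form a {\em cluster} $Q$. It consists of the elements of the set with weight in $[\Omega^{i-4},\Omega^{i+4}]$, and its {\em scale} is $\gamma_Q=\Omega^i$. Each element lies in $\Ot(1)$ clusters, and there are at most $Z^2$ clusters.

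Each element $s$ has a {\em home} cluster $Q$, for which $\gamma_Q\le\gamma_s<\gamma_Q\Omega$ and which contains every element of the neighborhood of $s$ with weight in $[\gamma_Q\Omega^{-4},\gamma_Q\Omega^4]$. The algorithm does not need to know which cluster this is.

\section{The waking rule}
\label{sec:wake}
The algorithm maintains a threshold $\tau$, a set $F$ of {\em fixed} elements, and numbers $\mu_t\ge\tau$ for $t\in F$, such that
\begin{equation}
|v_t|\le\tau\quad(t\notin F),\qquad \mu_t/8\le|v_t|\le\mu_t\quad(t\in F).
\label{eq:inv1}
\end{equation}
An arc of a fixed element $t$ has {\em current key} $\gamma_t\mu_t$ and {\em voltage key} $\mu_t/\gamma_t$. A current source has current key $|J_e|$, and a voltage source has voltage key $|V_e|$. All other keys are zero.

Relative to a cluster $Q$, an arc is {\em light} if $\gamma_e<\gamma_Q\Omega^{-3}$ and {\em heavy} if $\gamma_e>\gamma_Q\Omega^3$. Define
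\begin{eqnarray*}
X_Q&=&\mbox{the light arcs with current key greater than }\tau\gamma_Q\Omega^{-3},\\
Y_Q&=&\mbox{the heavy arcs with voltage key greater than }\tau\gamma_Q^{-1}\Omega^{-3}.
\end{eqnarray*}
The cluster is {\em awake} if at least one of the following holds.
\begin{itemize}
\item[(W0)] $Q$ contains a fixed element.
\item[(W1)] Some circulation that vanishes on the light arcs outside $X_Q$ agrees on $Q$ with no circulation supported on $\{e:\gamma_e\ge\gamma_Q\Omega^{-4}\}$.
\item[(W2)] Some tension that vanishes on the heavy arcs outside $Y_Q$ agrees on $Q$ with no tension supported on $\{e:\gamma_e\le\gamma_Q\Omega^4\}$.
\end{itemize}
Informally, (W1) says that a known current in light arcs is forced through $Q$, and (W2) says that a known voltage on heavy arcs is imposed on $Q$. Two different powers of $\Omega$ appear because the weights need not have any gaps.

In the two proofs below we take $\gamma_Q=1$. This is a change of units that leaves $v$, $j$ and $P$ unchanged.

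\begin{lemma}
\label{lem:asleep}
Assume $(\ref{eq:inv1})$. If the home cluster $Q$ of $s$ is not awake, then $|v_s|\le Z^2\delta\tau$.
\end{lemma}
\begin{proof}
Let $a\in s$ and $c=\kappa\sqrt b$. Since (W0) fails, $|v_e|$ and $|j_e|$ are at most $c\tau$ on $Q$. The scaled forms of $V^a$ and $J^a$ obey three bounds. They are at most $c$ everywhere. They are at most $c\delta$ where $\gamma_e\notin[\Omega^{-2},\Omega^2]$, by Lemma~\ref{lem:decay}. They are at most $c\Omega^{-9}$ where $\gamma_e\in[\Omega^{-4},\Omega^4]$ and $e\notin Q$. Dividing by the weights and using $\Omega\ge1/\delta$, we get
\begin{equation}
|V^a_e|\le c\delta\Omega^3\quad(\gamma_e\ge\Omega^{-3}),\qquad
|V^a_e|\le c\delta\Omega^{-4}\quad(\gamma_e\ge\Omega^{-4},\ e\notin Q).
\label{eq:Va}
\end{equation}
Let $Q^\circ$ be the part of $Q$ that is neither light nor heavy. By (\ref{eq:local}),
\begin{equation}
v_a=\sum_{e\in Q^\circ}V^a_eJ_e-\sum_{e\in Q^\circ}J^a_eV_e .
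\label{eq:split}
\end{equation}

On light arcs outside $X_Q$ we have $|J_e|\le c\tau\Omega^{-3}$, by (\ref{eq:inv1}) and the definition of the keys. Lemma~\ref{lem:lift}(b) gives a circulation $J''$ that equals $J$ on these arcs and has $|J''|\le cM\tau\Omega^{-3}$. Since (W1) fails, $J-J''$ agrees on $Q$ with a circulation $J'$ supported on arcs of weight at least $\Omega^{-4}$. By Lemma~\ref{lem:lift}(b) again, we may assume $|J'|\le2cM\tau\Omega^4$. The set $X_Q$ is disjoint from $Q$, so $J'$ vanishes on the light arcs of $Q$. The identity $(V^a)^TJ'=0$ now reads
\[ \sum_{e\in Q^\circ}V^a_eJ_e=
-\sum_{e\in Q\ \rm heavy}V^a_eJ_e
+\sum_{e\in Q\ \rm not\ light}V^a_eJ''_e
-\sum_{e\notin Q}V^a_eJ'_e . \]
The first sum on the right is at most $c^2M\delta\tau$ in absolute value, by the scaled bounds. By (\ref{eq:Va}), the second is at most $c^2M^2\delta\tau$ and the third is at most $2c^2M^2\delta\tau$.

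Every hypothesis used in this estimate is preserved when tensions and circulations are exchanged, weights are inverted, and (W2) replaces (W1). So the second sum in (\ref{eq:split}) obeys the same bound, and $|v_a|\le8c^2M^2\delta\tau\le Z^2\delta\tau$.
\end{proof}

\begin{lemma}
\label{lem:awake}
Assume $(\ref{eq:inv1})$. If $Q$ is awake, then $|v_t|\ge\tau/(\Theta\Omega^8)$ for every $t\in Q$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cover} it suffices to show that $|v_Q|\ge\tau\Omega^{-8}$. This is clear under (W0). So assume that (W0) fails, in which case $X_Q$ and $Y_Q$ are disjoint from $Q$.

Suppose that (W1) holds. By the duality rule and Lemma~\ref{lem:lift}(a), there are a circulation $z$ and a tension $\phi$, both with entries in $\{0,\pm1\}$, with the following properties. The circulation vanishes on the light arcs outside $X_Q$. The tension vanishes on the arcs outside $Q$ of weight at least $\Omega^{-4}$. The sum $\sum_{e\in Q}\phi_ez_e$ is a nonzero integer.

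Write the scaled form of $\phi$ as $g+g'$, where $g$ is the part on $Q$. Then $g+g'\in\cV$ and $\|g'\|\le\sqrt M\,\Omega^{-4}$. The vector $w=Hg$ is supported on $Q$ and satisfies
\[ \|w\|_1\le\kappa M\Omega^4,\qquad Pw=g+(I-PH)g' . \]
Hence, on arcs that are not light, $V^w$ is within $\sqrt{\kappa M}/\Omega\le1/(2M)$ of the vector that equals $\phi$ on $Q$ and zero elsewhere. Since $(V^w)^Tz=0$, some $e\in X_Q$ has $|V^w_e|\ge1/(2M)$. This arc has $\b\relax{}\bar J_e\ge\tau\Omega^{-3}/8$. By (\ref{eq:adjoint}) and linearity in $w$,
\[ \frac{\tau}{16M\Omega^3}\le|V^w_e|\,\bar J_e\le\kappa M\Omega^4\,\Gamma\,|v_Q| . \]
Because $16\kappa M^2\Gamma\le\Omega$, the claim follows.

Under (W2), choose a tension $z$ and a circulation $\phi$ in the dual manner. Now $g+g'\in\cV^\perp$. Take $w=-g$, so that the scaled form of $J^w$ is $g+HPg'$. The same estimates give an arc $e\in Y_Q$ with $|J^w_e|\ge1/(2M)$, and the second inequality in (\ref{eq:adjoint}) finishes the proof.
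\end{proof}

\section{Maintaining the rule}
\label{sec:maintain}
Testing (W1) and (W2) from scratch would be too expensive. We reduce them to the following lemma, whose divide-and-conquer scheme resembles those used for offline dynamic graph problems \cite{Epp}.

Let each index $i$ in an ordered list have a set of {\em terminal} nodes and a number $\lambda_i>0$. An {\em item} consists of an arc, an interval of indices, and a key in $[0,\infty]$. The graph of index $i$ consists of the arcs of those items whose interval contains $i$ and whose key exceeds $\tau\lambda_i$. In a second version, ``exceeds'' is replaced by ``is at most.'' The threshold $\tau$ decreases over time. A zero key may be raised once, to a value that is at most $\tau\lambda_i$ for every $i$ in its interval.

\begin{lemma}
\label{lem:conn}
Let $n'$ be the total number of items and terminals. In either version, we can maintain labels on the terminals of each index, equal exactly when the terminals are connected in its graph, at total cost $n'\log^{O(1)}n'$. The structure also reports the next value of $\tau$, if any, at which it has work to do.
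\end{lemma}
\begin{proof}
Build a balanced binary tree on the indices and call its vertices {\em boxes}. Store each item in the $O(\log n')$ boxes that partition its interval. For a box $B$, let $W_B$ consist of the terminals of its indices and the ends of the arcs stored at or below it. The sets $W_B$ have total size $O(n'\log^2n')$.

For a cutoff value $c$, partition $W_B$ by connectivity through those arcs stored at or above $B$ whose keys exceed $c$ (or, in the second version, are at most $c$). This partition is determined by the arcs stored at $B$ and the partition of the parent for the same $c$. As $c$ decreases, its classes only merge in the first version and only split in the second. At each merge or split, relabel the smaller part and record the change in a log, stamped with its cutoff. Each node of $W_B$ is relabeled $O(\log n')$ times.

Keep box $B$ at the cutoff $\tau\min_{i\in B}\lambda_i$. A parent is then at least as far advanced as its children, and raising a key never affects a cutoff that has already been passed. To advance $B$, process its own items and its parent's log together, in decreasing order of key or stamp.

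Each box holds an auxiliary graph. It consists of the box's own present arcs and, for each parent label, a hub joined to the nodes of $W_B$ with that label. Store this graph in the structure of \cite{HDT}. It supports insertions, deletions and connectivity queries in polylogarithmic amortized time, and its spanning forest allows a component to be counted and listed. A relabeling in the parent costs at most two updates. A change of one arc, or one merge or split in the parent, causes at most one merge or split in $B$, which a connectivity query detects. A priority queue of the pending events supplies the next value of $\tau$.
\end{proof}

Take the indices to be the clusters, sorted by scale, and let the terminals of $Q$ be the ends of its arcs. The clusters for which a given arc is light form an interval, and so do those for which it is heavy. Excluding the $\Ot(1)$ clusters that contain the arc leaves $\Ot(1)$ intervals. With $\lambda_Q=\gamma_Q\Omega^{-3}$ and $\lambda_Q=\gamma_Q^{-1}\Omega^{-3}$ respectively, the lemma therefore maintains, at cost $\Ot(M)$,
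\begin{itemize}
\item the partition ${\mathcal P}_1$ of the terminals by connectivity through arcs outside $Q$ that are in $X_Q$ or are not light, and
\item the partition ${\mathcal P}_2$ by connectivity through heavy arcs outside $Y_Q$.
\end{itemize}
An element will receive $\mu_t=\tau$ when it is fixed. Its new keys then satisfy the condition for being raised, by the definitions of light and heavy.

The same lemma, with constant keys, gives two static partitions for each cluster. One is by connectivity through arcs outside $Q$ of weight at least $\gamma_Q\Omega^{-4}$. Give its classes independent random potentials, and let $\phi$ be their tension on $Q$. The other is by connectivity through arcs of weight greater than $\gamma_Q\Omega^4$. Contract its classes, and let $\psi$ be a random combination of the fundamental cycles of the resulting graph on the arcs of $Q$. The random numbers are uniform integers in $[1,Z^4]$.

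Suppose that (W0) fails, and use the duality rule. Condition (W1) holds if $\phi$ has nonzero sum around a cycle of nonlight arcs of $Q$, after the classes of ${\mathcal P}_1$ are contracted. Condition (W2) holds if $\psi$ has nonzero net inflow into a class of ${\mathcal P}_2$. Conversely, when either condition holds, the corresponding sum is a nonzero linear form in the random numbers, and it vanishes with probability at most $Z^{-4}$.

The first test is maintained by union--find with potential differences. Each nonlight arc of $Q$ prescribes the difference $\phi_e$, each merge prescribes the difference zero, and we wait for an inconsistency. For the second test, keep the inflow for each label and the number of nonzero inflows. Both tests cost $\Ot(1)$ per relabeling, and (W0) is maintained directly.

The tests never wake a cluster wrongly. A run with exact tests is independent of $\phi$ and $\psi$, and the actual run agrees with it unless a test fails at the moment its cluster first wakes. Thus the awake clusters are maintained at total cost $\Ot(M)$, with failure probability at most $2Z^{-2}$.

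\section{The solution strategy}
\label{sec:sweep}
Perturb the network, and construct the tree $T$ and the clusters. If all sources are zero, output zero. Otherwise start with $F=\emptyset$ and with $\tau$ equal to the least power of two that is at least
\[ Z^2\bigl(\max_t\gamma_t\cdot\max|V_e|+\max|J_e|/\min_t\gamma_t\bigr), \]
where $e$ ranges over the sources. By (\ref{eq:correct}), $|v|\le\tau$. Fixed elements store tree coordinates $\hat y_t$. Repeat the following stage.
\begin{enumerate}
\item Let $S$ be the set of unfixed elements that lie in awake clusters.
\item Let $y'$ be the vector that equals $\hat y$ on $F$, is zero outside $F\cup S$, and has $d(y')_S=0$. Compute $\hat v$ with $\|\hat v-v(y')_S\|\le\delta\tau$, and put $\hat j=H_{SS}\hat v$.
\item Fix each $t\in S$ with $|\hat v_t|>\tau/4$. That is, add $t$ to $F$, set $\mu_t=\tau$, and take $\hat y_e=\hat v_e$ on its tree arcs and $\hat y_e=\hat j_e$ on its other arcs. Output $\hat V_t=\hat v_t/\gamma_t$ and $\hat J_t=\gamma_t\hat j_t$.
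\item Halve $\tau$.
\end{enumerate}
When $S$ is empty, skip to the next power of two at which the structure of Section~\ref{sec:maintain} has work. If there is none, stop and output zero for the unfixed elements. Finally, output the potential determined by $\hat y$, extended by zero, rounded to relative accuracy $1/Z$.

We now prove Theorem~\ref{thm:main}.

{\em Accuracy.} Let $y^F$ be the vector that equals $\hat y$ on $F$ and has zero defect outside $F$. Both $y^F$ and $y'$ exist by Lemma~\ref{lem:tree}. We show by induction that every stage begins with (\ref{eq:inv1}) and
\begin{equation}
|d(y^F)_t|\le2Z^{-9}(\mu_t-\tau)\qquad(t\in F).
\label{eq:inv2}
\end{equation}
These two statements give $|d(y^F)_t|\le16Z^{-9}|v_t|$ for all $t$. By (\ref{eq:correct}), $v-v(y^F)=Pd(y^F)$. Writing $x(y^F)$ for the associated potential, we obtain from (\ref{eq:harnack})
\begin{equation}
|v(y^F)_s-v_s|\le|v_s|/Z,\qquad|x_i(y^F)-x_i|\le|x_i|/Z
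\label{eq:close}
\end{equation}
for all $s$ and $i$.

An element outside $F\cup S$ has $|v_t|\le Z^2\delta\tau$ by Lemma~\ref{lem:asleep}, and $y^F$ has zero defect there. So the part of $y^F$ outside $F\cup S$ has norm at most $Z^3\delta\tau$. By Lemma~\ref{lem:tree}, if $\cA y$ vanishes on a set of elements, then $\|y\|$ is at most $Z^2$ times the norm of the part of $y$ outside that set. Applying this to $y'-y^F$ gives
\[ \|y'-y^F\|\le Z^5\delta\tau,\qquad \|\hat v-v(y^F)_S\|\le Z^6\delta\tau . \]
With (\ref{eq:close}), this yields $|\hat v_t-v_t|\le2\tau/Z$ for $t\in S$. Hence the newly fixed elements have $\tau/8\le|v_t|\le\tau$, and all remaining elements have $|v_t|\le\tau/2$. This restores (\ref{eq:inv1}). It also shows that the outputs $\hat V_t$ and $\hat J_t$ have relative error at most $16\kappa\sqrt b/Z\le\eps$.

Let $F'$ be the new fixed set. The newly stored coordinates differ from those of $y^F$ by at most $Z^7\delta\tau$ in norm. As before, $\|y^{F'}-y^F\|\le Z^9\delta\tau$. The defect therefore changes by at most $Z^{10}\delta\tau\le Z^{-9}\tau$, which restores (\ref{eq:inv2}) when $\tau$ is halved.

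At termination, $\tau$ could be halved forever without any other change. By (\ref{eq:inv1}), every unfixed element then has $v_t=0$. By (\ref{eq:close}), $y^F$ is $\hat y$ extended by zero, and the output potentials have the required accuracy.

{\em Cost of a stage.} Let $v^0$ and $j^0$ be the restrictions to $S$ of $v(y)$ and $j(y)$, where $y$ is $\hat y$ extended by zero. Form a minor by contracting the tree arcs outside $S$ and deleting the other arcs outside $S$. This takes $\Ot(|S|)$ operations, by sorting positions in an Euler tour of $T$. If $P^S$ is the matrix $P$ of this minor, then
\[ v(y')_S=v^0+P^S(j^0-H_{SS}v^0). \]
Comparison with $y^F$ shows that $|v^0|,|j^0|\le Z^3\tau$. Once these vectors are known to accuracy $\tau Z^{-O(1)}$, Lemma~\ref{lem:solve} with $q=O(\log Z)$ completes step~2 at cost $\Ot(|S|)$.

The entries of $v^0$ and $j^0$ are sums of terms that may be far larger than $\tau$, so they need care. Before scaling, each is a sum of stored voltages along a tree path, or a sum of stored currents across a fundamental cut. In Euler tour order, either sum is a difference of two prefix sums of an array to which each stored number contributes twice.

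Every stored number has $O(1)$ nonzero digits in base $\beta=Z^2$. For each digit position in use, keep a balanced search tree that supports exact prefix sums. For a required sum, we know a power of two $2^h$ that exceeds four times its absolute value and is only $Z^{O(1)}$ times the permitted error. Digit positions of value at least $2^h$ contribute multiples of $2^h$. All but $O(1)$ of the lower positions are negligible in total. Adding these $O(1)$ positions and reducing modulo $2^h$ into $[-2^{h-1},2^{h-1})$ gives the sum at cost $\Ot(1)$.

{\em Total cost.} An element that enters $S$ at threshold $\tau$ has $|v_t|\ge\tau/(\Theta\Omega^8)$ by Lemma~\ref{lem:awake}. By (\ref{eq:inv1}), it is fixed within $1+\log(\Theta\Omega^8)=\Ot(1)$ stages. The sizes of all the sets $S$ therefore sum to $\Ot(M)$. Each skip is charged to an event of Section~\ref{sec:maintain}.

For the final potentials, traverse $T$, adding and subtracting voltages exactly in one accumulator. Store its nonzero signed base-$\beta$ digits in a search tree. Whenever a digit exceeds $3\beta/4$ in absolute value, move it by $\beta$ toward zero and carry. A carry lowers the sum of the absolute digits by at least $\beta/2-1$, so there are $O(M)$ carries. The two leading positions give the value with relative error at most $5/\beta$.

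Each skip changes $\log\tau$ by $O(2^{E_0}+\log\Omega)$, which gives the bound on exponents in Section~\ref{sec:main}. The failure probabilities sum to less than $\eps$, and a run that exceeds the cost bound is stopped. This proves Theorem~\ref{thm:main}.

\section{Forward error}
\label{sec:forward}
Theorem~\ref{thm:main} reduces forward error analysis to perturbation theory for the element data. We first derive a bound of the kind proved for elimination in \cite{Vav96}. Here $C$ and $\kappa$ again refer to the input, and $\|\cdot\|_\infty$ is the maximum absolute row sum.

\begin{corollary}
\label{cor:dirichlet}
Let a finite element system satisfy Assumptions~$\ref{as:fem}$--$\ref{as:input}$ and have zero loads. Let $x$ be its vector of nodal values, including the boundary values. Put $\chi=\|K^{-1}A^TC\|_\infty$, and suppose that $\nu=2\eps(1+\chi)\sqrt{b\kappa}\le1/2$. Then, with probability at least $1-\eps$,
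\[ |\hat x-x|\le6\nu|x| . \]
If the numbers $\|C_t\|$ lie in a union of $k$ intervals of the form $[\lambda,M\lambda]$, then $\chi\le2M(3M^2\sqrt\kappa)^k$.
\end{corollary}
\begin{proof}
Let $g$ and $\tilde g$ be the contributions of the given and perturbed boundary values to the element voltages, so that $|\tilde g-g|\le2\eps|x|$. Write $\tilde C=C(I+\Delta)$, where $\|\Delta\|_\infty\le\eps\sqrt{b\kappa}$. On the free nodes,
\[ \tilde x-x=-K^{-1}A^TC(\tilde g-g+\Delta\tilde V). \]
Since $|\tilde V|\le2|\tilde x|$, we get $|\tilde x-x|\le\nu(|x|+|\tilde x|)$. Hence $|\tilde x|\le3|x|$, and the first claim follows.

For the second claim, take any $g$ with $|g|\le1$. The vector $z=-K^{-1}A^TCg$ minimizes $U^TCU$, where $U=Az+g$. Divide the elements into $k$ classes by decreasing $\|C_t\|$, with ratio at most $M$ in each. Let $B_i$ be the larger of $1$ and the maximum of $|U_e|$ over the first $i$ classes, with $B_0=1$. By Lemma~\ref{lem:lift}(b), some competitor $Az'+g$ equals $U$ on the first $i-1$ classes and is bounded by $3MB_{i-1}$. Comparing energies on the remaining classes gives $B_i\le3M^2\sqrt\kappa\,B_{i-1}$. Finally, $|z|\le2MB_k$.
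\end{proof}

Since $k\le m$, the constant $\chi$ has a bound independent of the contrast, although that bound is exponential when there are many scales. For a bounded number of materials on a well-shaped, polynomially graded mesh, $k=O(1)$. In that case the max-norm forward error can be made any inverse power of $m$ at nearly linear cost, whatever the conductivities of the materials.

The setting of \cite{FGY} is the case $b=1$ with nonnegative loads and zero boundary values. By the matrix-tree theorem, each potential is then a ratio of polynomials in the data, with nonnegative coefficients and degree at most $M$. Running the algorithm with $\eps/(8M)$ in place of $\eps$ gives relative error $\eps$ in every potential of the unperturbed problem.

\section{Open questions}
Our cost is polynomial in $\kappa$, whereas the normwise method of \cite{BHV} pays only $\sqrt\kappa$. Most of the loss comes from Lemma~\ref{lem:decay}, and we do not know whether it is necessary.

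The algorithm has not been implemented, and its logarithmic factors are large. The stages use significands of $O(\log(M\kappa/\eps))$ bits outside the Laplacian solver, but the construction of the clusters uses more. A version suited to hardware precision would be valuable, as would a deterministic one.

The backward error changes each element matrix by a small symmetric matrix, even when the given conductivity is scalar. It is open whether perturbing only the scalar conductivities and the data would suffice. Finally, the waking rule relies on the integrality of cycles and cuts, so an extension to vector problems such as elasticity would need a different way of predicting the active elements.

\end{document}
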